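# An Unconditional Near-Quadratic Time Lower Bound for (k,l)-Local-Context Substitutable Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Patey and Coste (2026) gave a linear-time algorithm that identifies $(k,l)$-local-context substitutable languages in the limit from positive data. Until it converges, its hypothesis can be strictly smaller than the *closure* of the sample, the least language of the class that contains the sample.

We show that the closure cannot be reached in linear time. Fix $k,l\ge1$ and let the alphabet be part of the input. On a deterministic word RAM, deciding whether one string belongs to the closure of a sample of size $N$ takes time $\Omega(N^2/\log^cN)$, for an absolute constant $c$. No complexity assumption is used. For $k=l$ we compute the closure in time $O(N^2)$, so the exponent is exact. We also construct closures that need context-free grammars of size $\Omega(N^2/\log^7N)$, and we determine the worst-case size of the canonical grammar of a closure up to a constant factor.

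**Keywords:** Learnability, substitutable languages, lower bounds, context-free grammar, characteristic set

## 1. Introduction

A classical way to learn from positive data is to return the least language of the target class that contains the sample. Angluin (1982) did so for reversible languages, and García and Vidal (1990) for $k$-testable languages in the strict sense. Such a learner stays inside the class and never overgeneralizes. It also succeeds on every sample that determines the target, which makes it a natural reference for the time and data requirements of de la Higuera (1997).

Substitutable languages were introduced by Clark and Eyraud (2007). Yoshinaka (2008) restricted substitutions to contexts of lengths $k$ and $l$. Coste et al. (2012) let such contexts also serve as the evidence for a substitution, which led to the $(k,l)$-local-context substitutable, or $(k,l)$-LCS, languages. Patey and Coste (2026) gave canonical grammars for this class, called step grammars below, and a linear-time learner with polynomial characteristic sets. They present the class as an extension of local testability from strings to contexts and propose a closer study of this connection.

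Their learner never overgeneralizes, but it can miss strings that the sample forces. For $k=l=1$ and $S=\{abc,adc,abce\}$, it returns a grammar for $S$, although every $(1,1)$-LCS language containing $S$ contains $adce$. Patey and Coste themselves observe that their grammar construction can leave the class. For $k$-testable languages, one pass over the sample yields the least generalization. It is natural to ask whether the same speed is possible here.

In this paper, we show that it is not. We fix $k,l\ge1$, let the alphabet be part of the input, and write $N$ for the size of the sample. We obtain a lower bound for each of three kinds of hypotheses.

1. *Arbitrary representations.* One membership test in the closure takes deterministic time $\Omega(N^2/\log^cN)$ on a word RAM (Theorem 15). For $k=l$, time $O(N^2)$ suffices to compute a grammar for the whole closure (Theorem 5).
2. *Context-free grammars.* Some closures need grammars of size $\Omega(N^2/\log^7N)$ (Theorem 18). On these targets, every linear-time learner returning context-free grammars needs almost the square of the data that determines the target (Corollary 19).
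3. *Step grammars.* A learner that always returns a step grammar of a $(k,l)$-LCS language containing the sample needs time $\Omega(N^\eta)$, where $\eta=\lceil 2k/(\mu+1)\rceil+\lceil 2l/(\mu+1)\rceil$ and $\mu=\min(k,l)$. This exponent is exact for the size of the output (Theorem 20).

The lower bounds that we know of for learning substitutable languages concern the size of characteristic sets (Clark and Eyraud, 2007; Kuriyama, 2026). Theorem 15 concerns time, for a problem whose answer is one bit. It follows the method of reduction and diagonalization used for pebble games (Adachi et al., 1984), consistency tests (Berkholz, 2012) and Weisfeiler–Leman equivalence (OpenAI, 2026). To lose nothing in the exponent, we adapt the simulation of random access machines by cyclic circuits due to Heath et al. (2023) and Heath (2023). Our main new construction is in Section 4: a sample of size about $2^r$ whose substitutions carry out a computation on $4^r$ cells.

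## 2. Definitions and notations

### Languages and substitutions

We write $\lambda$ for the empty string. Languages are subsets of $\Sigma^+$, and $Sub(L)$ is the set of non-empty factors of strings of $L$. A sample is a finite language $S$, of size $\|S\|=\sum_{w\in S}|w|$. Unless stated otherwise, $k,l\ge1$ are fixed, and asymptotic constants may depend on them.

**Definition 1 ($(k,l)$-LCS)** *Let $u\in\Sigma^k$, $v\in\Sigma^l$ and $x,y\in\Sigma^+$. A* substitution *in $L$ takes a string $p\,uxv\,q\in L$ and a factor $uyv\in Sub(L)$, and produces $p\,uyv\,q$. The language $L$ is $(k,l)$-LCS if it is closed under substitutions.*

This restates Definition 2 of Patey and Coste (2026).

**Definition 2 (Closure)** *The closure $\mathrm{cl}(S)$ is the language obtained from $S$ by repeated substitutions. It is the least $(k,l)$-LCS language containing $S$.*

A factor of $p\,uyv\,q$ of length at most $\min(k,l)+1$ lies in $pu$, in $uyv$ or in $vq$. Hence $S$ and $\mathrm{cl}(S)$ have the same factors of length at most $\min(k,l)+1$.

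### Grammars and learners

Context-free grammars (CFGs) are $\lambda$-free, and $\|G\|$ is the total length of the productions of $G$. A *step grammar* has a start symbol $I$, non-terminals $[u,v]$ with $u\in\Sigma^k$ and $v\in\Sigma^l$, and productions of the forms

$$I\to y,\qquad I\to u[u,v]v,\qquad [u,v]\to y,\qquad [u,v]\to u'[u',v']v',$$

where $1\le|y|\le k+l$. Patey and Coste (2026, Definition 4 and Theorem 10) show that each $(k,l)$-LCS language $L$ is generated by a canonical step grammar $\mathcal G^{k,l}(L)$. In its productions of the four forms, the following are respectively factors of $L$: $y$; $u$ and $v$; $uyv$; $uu'$ and $v'v$.

A learner maps a sample to a representation of a language containing it. We call it *proper* if this language is always $(k,l)$-LCS. We call it *safe* if this language is contained in every $(k,l)$-LCS language that contains the sample. A learner is proper and safe exactly when it returns the closure.

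A set $C\subseteq L$ is *characteristic* for $L$ if the learner returns a representation of $L$ whenever $C\subseteq S\subseteq L$. For a learner returning the closure, every sample $C$ is characteristic for $\mathrm{cl}(C)$.

### Model of computation

If $k$, $l$ and $\Sigma$ are all fixed, there are only finitely many step grammars, so the class is finite. We therefore let the alphabet be part of the input, with letters given as integers of $O(\log N)$ bits. Remark 17 treats the binary alphabet.

Algorithms run on a deterministic word RAM. It has a finite program, finitely many registers, and the usual arithmetic, Boolean, shift, comparison and indirect addressing instructions. Memory outside the input is initially zero. Words have $\Theta(\log N)$ bits, with a constant that may depend on the algorithm. Output is written one symbol per step.

## 3. Closure in quadratic time

In this section $k=l$ and $N=\|S\|$. Consider the directed graph whose vertices and edges are the factors of $S$ of lengths $k$ and $k+1$. An edge $f$ goes from its prefix $f^-$ to its suffix $f^+$. Let $F$ be the set of factors of $\mathrm{cl}(S)$ longer than $k$. Each of them spells a walk, with which we identify it.

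Write $\ell(\pi)$ for the number of edges of a walk $\pi$, and call $\pi$ *long* if $\ell(\pi)>k$. A substitution exchanges two long walks with the same ends. A walk that is not long is determined by its ends and its number of edges.

**Definition 3 (Signatures)** *The* right signature *of a non-empty walk $\pi$ consists of its first vertex, its last edge and $\min(\ell(\pi),k+2)$. Its* left signature *consists of its first edge, its last vertex and the same number.*

For a set $R$ of right signatures, let $X(R)$ be the set of non-empty walks all of whose non-empty prefixes have their right signature in $R$. Define $Y(\Lambda)$ symmetrically, with suffixes and a set $\Lambda$ of left signatures. Let $(R,\Lambda)$ be the least pair satisfying the following monotone conditions.

- **(a)** Each factor of $S$ longer than $k$ has its right signature in $R$ and its left signature in $\Lambda$.
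- **(b)** If $\pi\in X(R)$, its left signature is in $\Lambda$. If also $\ell(\pi)\ge2$, the right signature of $\pi$ without its first edge is in $R$.
- **(c)** The mirror image of (b) holds for $Y(\Lambda)$.

**Lemma 4** $X(R)=F$.

**Proof** Write $X=X(R)$ and $Y=Y(\Lambda)$.

$\subseteq$: Let $R_F$ and $\Lambda_F$ be the sets of signatures of walks in $F$. Clearly $F\subseteq X(R_F)$, and we prove the converse by induction on length. Let $\pi f\in X(R_F)$, where $f$ is an edge and $\pi$ is empty or in $F$. Some $\pi'f\in F$ has the same right signature. Either $\pi=\pi'$, or both are long and have the same ends, so that a substitution applies. In both cases $\pi f\in F$.

Thus $X(R_F)=F$, and likewise $Y(\Lambda_F)=F$. So $(R_F,\Lambda_F)$ satisfies (a)–(c), and minimality gives $X\subseteq F$.

$\supseteq$: The set $X$ is closed under non-empty prefixes. Applying (b) to every prefix of a walk shows that it is also closed under non-empty suffixes. By (b) again, $X\subseteq Y$. By symmetry, $X=Y$.

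Let $\alpha\beta\gamma\in X$ and $\beta'\in X$, where $\beta$ and $\beta'$ are long and have the same ends. For each non-empty prefix $\gamma'$ of $\gamma$, the walk $\beta'\gamma'$ has the right signature of $\beta\gamma'\in X$. Hence $\beta'\gamma\in X=Y$. For each non-empty suffix $\alpha'$ of $\alpha$, the walk $\alpha'\beta'\gamma$ has the left signature of $\alpha'\beta\gamma\in Y$. Hence $\alpha\beta'\gamma\in Y=X$.

So $X$ is closed under subwalks and substitutions. By (a) it contains the strings of $S$ longer than $k$, and therefore it contains $F$. ■

**Theorem 5** *For fixed $k=l\ge1$, a right-linear grammar for $\mathrm{cl}(S)$ can be computed in time $O(N^2)$. Membership of a string of length at most $N$ can be decided within the same time.*

**Proof** We express (a)–(c) by a propositional Horn formula. Besides variables for $R$ and $\Lambda$, we use variables $\hat X(\sigma)$, meaning that $\sigma$ is the left signature of a walk in $X$.

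Condition (a) gives $O(N^2)$ unit clauses. For (b), we take the unit clauses $\hat X(f,f^+,1)$, the clauses $\hat X(\sigma)\Rightarrow\Lambda(\sigma)$, and

$$\hat X(f,g^-,n)\wedge R(f^-,g,n')\ \Longrightarrow\ \hat X(f,g^+,n')\wedge R(f^+,g,n)$$

for all edges $f,g$ and $1\le n\le k+2$, where $n'=\min(n+1,k+2)$. Condition (c) is symmetric. The formula has size $O(N^2)$, and its least model is found in time linear in its size (Dowling and Gallier, 1984).

A string of length at most $2k$ is in $\mathrm{cl}(S)$ if and only if it is in $S$. A longer string is in $\mathrm{cl}(S)$ if and only if it lies in $F$ and has the same ends as a long walk of $S$. Indeed, substitutions preserve ends, and conversely one substitution produces any such string.

By Lemma 4, the longer strings are recognized by an automaton that stores the first vertex, the current vertex and the truncated length, and checks each new edge against $R$. It has $O(N^2)$ transitions, which gives both claims. ■

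## 4. Computing with substitutions

### 4.1. Swaps

We return to arbitrary $k,l\ge1$, and first replace substitutions by a simpler operation.

**Definition 6 (Swap)** *Let $\alpha,\beta$ be letters and $x,y$ possibly empty strings. A* swap between $\alpha$ and $\beta$ *takes $p\,\alpha x\beta\,q\in L$ and $\alpha y\beta\in Sub(L)$, and produces $p\,\alpha y\beta\,q$. We write $\mathrm{sw}(S)$ for the closure of $S$ under swaps.*

Let $\varphi$ be the morphism replacing each letter $\alpha$ by the $k+l$ new letters $(\alpha,1)\cdots(\alpha,k+l)$.

**Lemma 7** *If no string of $\mathrm{sw}(S)$ contains a letter twice, then $\mathrm{cl}(\varphi(S))=\varphi(\mathrm{sw}(S))$.*

**Proof** $\supseteq$: The image of a swap between $\alpha$ and $\beta$ is a substitution, with $u$ the first $k$ letters of $\varphi(\alpha)$ and $v$ the last $l$ letters of $\varphi(\beta)$.

$\subseteq$: We check that $\varphi(\mathrm{sw}(S))$ is closed under substitutions. Let $p\,uxv\,q=\varphi(w)$ and let $uyv$ be a factor of $\varphi(w')$, with $w,w'\in\mathrm{sw}(S)$. Let $(\alpha,i)$ be the first letter of $u$ and $(\beta,j)$ the last letter of $v$. If $\alpha=\beta$, both $uxv$ and $uyv$ equal $(\alpha,i)\cdots(\alpha,j)$. Otherwise $w=p'\alpha x'\beta q'$, the string $w'$ has a factor $\alpha y'\beta$, and $p\,uyv\,q=\varphi(p'\alpha y'\beta q')$. ■

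### 4.2. Cube programs and their samples

**Definition 8 (Cube program)** *A cube program $\Pi$ of dimension $2r$ has finitely many predicates on the* cells *$c\in\{0,1\}^{2r}$, a set of initial facts $P(c)$, and a set of rules*

$$P_g(c\oplus d)\leftarrow P_1(c),\dots,P_{g-1}(c).$$

*Here $g\ge2$, the offset $d$ is a constant of the rule, $\oplus$ is bitwise exclusive or, and the rule applies at every cell $c$. A fact is* derivable *if it follows from the initial facts by the rules. The size $|\Pi|$ is the number of initial facts plus the number of occurrences of predicates in rules.*

We may assume that *the predicates of a rule are distinct, and two rules share at most one predicate*. To obtain this, replace every occurrence of a predicate in a rule by a fresh predicate, joined to the original by a copying rule with offset zero. The size at most triples.

We write cells as pairs $(i,j)$ with $i,j\in\{0,1\}^r$. A letter will consist of a *type* and an index of only $r$ bits, written as a superscript, so two letters are needed to name a cell.

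**Bridges.** For types $\alpha$ and $\beta$, define

$$\alpha^i\leadsto\beta^j\ =\ \alpha^i\ \Big(\prod_{p=0}^{r}(\alpha,\beta,p)^{\,j_1\cdots j_p\,i_{p+1}\cdots i_r}\Big)\ \beta^j ,$$

where the triples $(\alpha,\beta,p)$ are new types. This is the path from $i$ to $j$ in a butterfly network. We call the string a *bridge*, and its $r+1$ inner letters *bridge letters*, at levels $0,\dots,r$. The following properties are read off the indices.

- **(B1)** A factor of a bridge is determined by its first and last letters.
- **(B2)** If $\alpha^i\leadsto\beta^j$ and $\alpha^{i'}\leadsto\beta^{j'}$ share a letter, following the first up to that letter and then the second gives $\alpha^i\leadsto\beta^{j'}$.
- **(B3)** The level-$p$ letter of a bridge from $i$ to $j$ and the level-$q$ letter of a bridge from $j$ to $i$ together determine $i$ if $p\le q$, and $j$ if $p\ge q$.

Our strings will travel from $i$ to $j$ and back. A similar cyclic arrangement of overlapping indices appears in the reductions to cycle detection of Lincoln et al. (2018).

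**Questions and answers.** Each predicate $P$ has three *left* types $\mathsf a_P,\mathsf x_P,\mathsf y_P$ and two *right* types $\mathsf m_P,\mathsf b_P$. The question and the answer for $P$ at $(i,j)$ are

$$Q_P(i,j)=\mathsf a_P^i\,\mathsf y_P^i\leadsto\mathsf b_P^j,\qquad A_P(i,j)=\mathsf a_P^i\,\mathsf x_P^i\leadsto\mathsf m_P^j\,\mathsf b_P^j .$$

They have the same first and last letters. The answer will be a factor of the closure exactly when the fact is derivable, and it can then replace the question.

**Main strings.** Each rule $\rho$ has its own types $\mathsf s,\mathsf e,\mathsf t$ and its own unindexed letter $\mathsf z$. Fix $\rho$ as in Definition 8 and a cell $c=(i,j)$. Abbreviate $\mathsf a_{P_h}$ to $\mathsf a_h$, and similarly for the other types. Set

- $c_h=c$ and $\mathsf o_h=\mathsf y_h$ for $h<g$;
- $c_g=c\oplus d$ and $\mathsf o_g=\mathsf x_g$.

Let $i(h)$ be the first half of $c_h$. We define the following *cores*, each with a *stage*.

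| Core | Range | Stage |
|---|---|---|
| $U_0=\mathsf a_1^i\,\mathsf o_1^i\,\mathsf z$ | | $0$ |
| $Q_h=Q_{P_h}(c_h)$ | $1\le h\le g$ | $h-1$ |
| $A_h=A_{P_h}(c_h)$ | $1\le h\le g$ | $\min(h,g-1)$ |
| $U_h=\mathsf a_{h+1}^{i(h+1)}\,\mathsf o_{h+1}^{i(h+1)}\leadsto\mathsf m_h^j\,\mathsf b_h^j$ | $1\le h<g$ | $h$ |

The *main string* with core $K$ is

$$W_\rho(K,c)=\mathsf s^i\,K\,\mathsf e^j\leadsto\mathsf t^i .$$

If $K$ has stage $h$, we call this string *permitted* when $P_1(c),\dots,P_h(c)$ are derivable.

Put $V_h=Q_h$ for $h<g$ and $V_g=A_g$. The cores $U_{h-1}$ and $V_h$ have the same stage and the same first two letters. For $h<g$, the cores $A_h$ and $U_h$ have the same stage and the same last two letters.

**Free sets.** Each rule has the following sets of strings, where $c=(i,j)$ ranges over all cells.

- $F_0$ consists of the strings $\mathsf z\,\mathsf e^j\leadsto\mathsf t^i$.
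- For $1\le h\le g$, $F_h$ consists of the factors from $\mathsf o_h$ to $\mathsf e$ of $W_\rho(U_{h-1},c)$ and $W_\rho(V_h,c)$.
- For $1\le h<g$, $F'_h$ consists of the factors from $\mathsf s$ to $\mathsf m_h$ of $W_\rho(A_h,c)$ and $W_\rho(U_h,c)$.

Each free set $F$ has its own two bracket letters, and $\langle F\rangle$ denotes its strings enclosed in these brackets. Free sets will be available unconditionally. They give away no answer, because none contains both an $\mathsf a$-letter and a $\mathsf b$-letter.

**Definition 9 (Sample of a program)** *The sample $S_\Pi$ consists of:*

1. *the string $A_P(c)$ for each initial fact $P(c)$;*
2. *the string $W_\rho(U_0,(i,0^r))$ for each rule $\rho$ and each $i$;*
3. *for each free set $F$ and each factor of length two of $F$, one string of $\langle F\rangle$ containing that factor.*

There are $O(|\Pi|)$ free sets, each with $O(r2^r)$ factors of length two, and all strings have length $O(r)$. Thus $\|S_\Pi\|=O(|\Pi|\,r^22^r)$. The strings in item 3 can be chosen by setting unspecified index bits to zero.

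### 4.3. Correctness

To *splice* two strings at a common letter is to follow the first up to that letter and then the second.

**Lemma 10** *For each free set $F$, the language $\langle F\rangle$ is closed under swaps and contained in $\mathrm{sw}(S_\Pi)$.*

**Proof** The strings of $F$ have at most two sequences of types. If there are two, they share only their first and last types, and a splice at these returns one of the original strings. A splice of two strings with the same sequence of types is in $F$ by (B2), or directly when it is made outside a bridge. So $\langle F\rangle$ is closed under splices. It is then closed under swaps, since a swap consists of two splices.

Let $f_1\cdots f_n\in F$. For each $t<n$, the sample has a string of $\langle F\rangle$ containing $f_tf_{t+1}$. For $t=1$, that string begins with $\langle f_1f_2$. Once $\langle f_1\cdots f_t$ is a factor of $\mathrm{sw}(S_\Pi)$, we swap it into the sample string for $f_tf_{t+1}$. This gives a string of $\langle F\rangle$ beginning with $\langle f_1\cdots f_{t+1}$. The type of $f_n$ occurs only in last position, so the final string is $\langle f_1\cdots f_n\rangle$. ■

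**Lemma 11** *If $P(c)$ is derivable, then $A_P(c)\in Sub(\mathrm{sw}(S_\Pi))$. If the premises of $\rho$ are derivable at $c$, then $W_\rho(A_g,c)\in\mathrm{sw}(S_\Pi)$.*

**Proof** We use induction on derivations. The answers for initial facts are in the sample. Suppose that the answers for the premises of $\rho$ at $c=(i,j)$ are factors of $\mathrm{sw}(S_\Pi)$. By Lemma 10, so are all strings of the free sets.

A swap between $\mathsf z$ and $\mathsf t^i$, using $F_0$, turns $W_\rho(U_0,(i,0^r))$ into $W_\rho(U_0,c)$. For $h=1,\dots,g-1$, we then change the core three times:

- from $U_{h-1}$ to $Q_h$, by a swap between $\mathsf o_h$ and $\mathsf e$ using $F_h$;
- from $Q_h$ to $A_h$, by a swap between $\mathsf a_h$ and $\mathsf b_h$ using the answer for $P_h(c)$;
- from $A_h$ to $U_h$, by a swap between $\mathsf s$ and $\mathsf m_h$ using $F'_h$.

Finally $F_g$ turns $U_{g-1}$ into $A_g$, which is the answer for the conclusion. ■

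We now show that swaps derive nothing else. Let $L^*$ consist of the permitted main strings, the sets $\langle F\rangle$, and the strings $A_P(c)$ and $Q_P(c)$ for the initial facts $P(c)$.

**Lemma 12** $\mathrm{sw}(S_\Pi)\subseteq L^*$.

**Proof** Since $S_\Pi\subseteq L^*$, it suffices to show that $L^*$ is closed under swaps. Let $w=p\,\alpha x\beta\,q\in L^*$, and let $w'\in L^*$ contain $\alpha y\beta$. If $\alpha$ or $\beta$ is a bracket, both strings lie in the same $\langle F\rangle$, and Lemma 10 applies. Assume that neither is a bracket.

Call left letters, right letters and bridge letters of questions, answers and cores *public*. Call the letters after $\mathsf e$ in a main string *return letters*.

*Case 1: $\alpha=\mathsf a_P^i$ and $\beta=\mathsf b_P^j$.* Put $c=(i,j)$. This pair occurs neither in a free set nor in a core $U_h$. So each of the two factors is $Q_P(c)$ or $A_P(c)$, and is either a whole core or a whole string belonging to an initial fact.

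If $w$ belongs to an initial fact, both versions are in $L^*$. If $w$ is a main string, the swap raises its stage only by turning $Q_h$ into $A_h$ with $h<g$. In that event $w'$ contains $A_P(c)$. By the definition of $L^*$, the fact $P(c)$ is then derivable, so the new string is permitted.

*Case 2: any other pair of public letters.* We claim that the types of $\alpha$ and $\beta$ determine the types between them. Two left letters, or two right letters, are adjacent. A bridge letter names the ends of its bridge, and these determine all the surrounding public types.

It remains to consider a left letter of $P$ and a right letter of $P'$. If $P\ne P'$, they occur only in one core $U_h$ of the unique rule containing both predicates. If $P=P'$, one of them has type $\mathsf x_P$, $\mathsf m_P$ or $\mathsf y_P$, which tells a question from an answer. This proves the claim. With (B1), it gives $x=y$.

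In all remaining cases, $\alpha$ or $\beta$ belongs to a unique rule $\rho$. Each of $w,w'$ is thus a main string of $\rho$ or comes from a free set of $\rho$.

*Case 3: the types are $(\mathsf o_h,\mathsf e)$, or $(\mathsf s,\mathsf m_h)$ with $h<g$.* The two letters determine the cell. Both factors are among the two strings of $F_h$, respectively $F'_h$, for this cell, and no other free set contains the pair. If $w$ comes from this free set, so does the result. If $w$ is a main string, its core is unchanged or is replaced by a core of the same stage.

*Case 4: the types are $(\mathsf s,\mathsf b_h)$, $(\mathsf a_h,\mathsf e)$ or $(\mathsf s,\mathsf e)$.* Such a pair occurs only in main strings. It determines the cell and the context $(p,q)$, so the result is $w'$.

*Case 5: $\alpha=\mathsf z$ and $\beta$ is a return letter.* Then $w$ lies in $\langle F_0\rangle$ or has core $U_0$. By (B2), the swap changes only the index $j$. The result is in $L^*$, because stage $0$ is permitted at every cell.

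*Case 6: $\alpha$ is public or of type $\mathsf s$, and $\beta$ is a return letter.* Both strings are main strings. Let $(i,j)$ be the cell of $w$. A left letter or an $\mathsf s$-letter determines $i$, and a right letter determines $j$. If $\alpha$ is a bridge letter, it identifies the core, and hence the known offsets added to $i$ and $j$ in its bridge. By (B3), the pair $(\alpha,\beta)$ then determines $i$ or $j$.

Suppose that $i$ is determined in this way. By (B1), so are the prefix ending at $\alpha$ and the suffix starting at $\beta$, and the result is $w'$. Suppose instead that $j$ is determined. Then so are the factors from $\alpha$ to $\mathsf e^j$ and from $\mathsf e^j$ to $\beta$, and $x=y$.

*Case 7: all other pairs.* These are:

- $\mathsf s$ followed by a left letter, a bridge letter of a core, $\mathsf m_g$ or $\mathsf z$;
- a left letter followed by $\mathsf z$;
- $\mathsf e$ preceded by $\mathsf x_h$ with $h<g$, by $\mathsf y_g$, by a bridge letter of a core, by a right letter or by $\mathsf z$;
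- two letters of $\mathsf e\leadsto\mathsf t$.

Each of the types $\mathsf m_g$, $\mathsf y_g$ and $\mathsf x_h$ with $h<g$ occurs in only one core of $\rho$. So every listed pair determines the types between its letters. It determines their indices too, by (B1) and because the offset of $\rho$ is known. Hence $x=y$. ■

**Proposition 13** *Given a cube program $\Pi$ of dimension $2r$ and a fact $P(c)$, one can construct in time $2^r(r|\Pi|)^{O(1)}$ a sample $S$ of size $O(|\Pi|\,r^22^r)$ and a string $w$ of length $O(r)$, such that $w\in\mathrm{cl}(S)$ if and only if $P(c)$ is derivable.*

**Proof** Add a rule $\rho$ copying $P$ to a fresh predicate. By Lemmas 11 and 12, $W_\rho(A_2,c)\in\mathrm{sw}(S_\Pi)$ if and only if $P(c)$ is derivable. No string of $L^*$ repeats a letter. By Lemma 7, we can take $S=\varphi(S_\Pi)$ and $w=\varphi(W_\rho(A_2,c))$. ■

## 5. Lower bounds

### 5.1. Arbitrary representations

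We need a small cube program that simulates a RAM for about as many steps as there are cells. The plan is that of Heath (2023): store the memory as a tree whose nodes are read once, and route the reads through a radix network that works online. The collision argument is the classical one for packing on a butterfly (see Leighton, 1992). We give a full proof because we need the same few rules at every cell.

**Lemma 14** *There are an absolute constant $c_0$ and an algorithm with the following property. It is given a RAM program $M$, a word length $\omega$, an integer $\tau\le\omega$ and the initial contents of the registers. In time $O((|M|+\omega)^{c_0})$, it returns a cube program of dimension $\tau+\log_2\omega+O(1)$ and a fact. This fact is derivable if and only if $M$, started with zero memory, accepts within $2^\tau$ steps.*

**Proof** Let $T=(2\omega+2)2^\tau$, and let $D$ be the least even integer with $2^{D-1}>T$. Below, *small* means of size, and constructible in time, polynomial in $|M|+\omega$.

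*Step 1: reading each record at most once.* We turn the run into a sequence of small records $q_0,\dots,q_T$ with these properties:

- The record $q_t$ contains $t$. A small circuit computes from it an address $p_t$. Either $p_t\le t$, or $p_t=2^{D-1}+t$, in which case the lookup is *void*.
- A small circuit computes $q_{t+1}$ from $q_t$ and, unless the lookup is void, $q_{p_t}$.
- The addresses $p_0,\dots,p_{T-1}$ are distinct.
- One bit of $q_T$ tells whether $M$ has accepted.

View the memory as a binary tree of depth $\omega$. A leaf holds a word and an inner node holds two pointers. A pointer is the number of the record storing the child, or nil for a subtree of zeros. A record holds the registers and program counter of $M$, the pointer to the root, working space for one path from root to leaf, and at most one stored node.

One step of $M$ takes $2\omega+2$ transitions. The first $\omega+1$ fetch the path to the accessed memory word, or to word $0$ if there is no access. Nil pointers give void lookups. The instruction is then executed. The other $\omega+1$ transitions have void lookups and store an updated copy of the path, from the leaf upwards. A fetched node has now left the tree and is never fetched again, so the addresses are distinct. After halting, $M$ idles.

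*Step 2: routing the lookups.* Identify cells with integers below $2^D$. An *$h$-block* is the set of all cells with given $h$ leading bits. For $0\le h\le D$, let $B$ be the $h$-block containing $p_t$, and define

$$\pi_h(t)=\min B+|\{t'<t: p_{t'}\in B\}|.$$

Since the addresses are distinct, $\pi_h(t)\in B$. Moreover $\pi_h$ is injective, $\pi_0(t)=t$ and $\pi_D(t)=p_t$.

For $h<D$ and $0\le n\le D-h$, let $\pi_{h,n}(t)$ be $\pi_h(t)$ with its $n$ lowest bits replaced by those of $\pi_{h+1}(t)$. As $n$ grows, these cells lead from $\pi_h(t)$ to $\pi_{h+1}(t)$, changing at most one bit at a time.

We claim that $\pi_{h,n}(t')\ne\pi_{h,n}(t)$ whenever $t'<t$ and $p_{t'},p_t$ have the same $(h+1)$-th leading bit. Otherwise the two addresses lie in the same $(h+1)$-block, and $\pi_h(t')$ and $\pi_h(t)$ agree outside their $n$ lowest bits. Therefore

$$0<\pi_{h+1}(t)-\pi_{h+1}(t')\le\pi_h(t)-\pi_h(t')<2^n .$$

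But the first difference is a multiple of $2^n$, a contradiction.

Give every cell slots named $\mathrm{Record}$, $\mathrm{In}_h$, $\mathrm{Count}_h$ and $\mathrm{Move}_{h,n,b}$ for $b\in\{0,1\}$, and a return copy of each $\mathrm{In}$ and $\mathrm{Move}$ slot. Initially only the $\mathrm{Record}$ slot of cell $0$ is full, and it holds $q_0$. For $t=0,\dots,T-1$, a packet makes the following trip. It carries $q_t$, its current destination and the list of slots and cells it has visited.

1. From the $\mathrm{Record}$ slot of cell $t$, it enters $\mathrm{In}_0$ in that cell.
2. In $\mathrm{In}_h$ at cell $\pi_h(t)$, with $h<D$, it reads from $\mathrm{Count}_h$ the numbers of earlier packets bound for each half of the $h$-block. In the first cell of the block it uses $(0,0)$ instead. It writes the updated numbers to $\mathrm{Count}_h$ in the next cell of the block, if there is one.
3. It now knows $\pi_{h+1}(t)$. It passes through $\mathrm{Move}_{h,n,b}$ at $\pi_{h,n}(t)$ for $n=0,\dots,D-h$, where $b$ is the $(h+1)$-th leading bit of $p_t$. It then enters $\mathrm{In}_{h+1}$.
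4. In $\mathrm{In}_D$ at cell $p_t$, it reads $\mathrm{Record}$, unless the lookup is void, and computes $q_{t+1}$. It retraces its route through the return copies to cell $t$, and writes $q_{t+1}$ to $\mathrm{Record}$ in cell $t+1$.

By the claim and the injectivity of $\pi_h$, no slot of any cell is written twice.

These actions are described by a small list of instructions of the following form. If one or two named slots of a cell $c$ are full and a small *guard* circuit accepts their contents, write the output of a small circuit to a named slot of cell $c\oplus d$. The offset $d$ is zero, a power of two, or $2^n-1$ with $n\le D$; the last kind implements $c\mapsto c+1$. There is one instruction for each possible offset and destination slot. A packet knows its cell, so the guards can select the correct instruction. Applied to the contents written during the run, the instructions produce exactly the writes of the run.

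*Step 3: the cube program.* For each slot name, introduce a predicate saying that the slot is full. For each bit of a slot, and each gate of each instruction, introduce two predicates, one for each value. Gates have one or two inputs.

Each row of the truth table of a gate gives a rule with offset zero, whose premises are the values of all inputs of that gate. For each output bit of an instruction and each value, one rule writes that value at offset $d$. Its premises say that the slots read are full, the guard is true, and the output gate has that value. A similar rule marks the destination full. The initial facts describe $q_0$ in cell $0$.

By induction along the run, all facts describing written slots are derivable. Conversely, take these facts together with the correct values of the gates that depend only on full slots. This set is closed under the rules, so nothing else is derivable. The required fact says that the acceptance bit of $\mathrm{Record}$ is $1$ in cell $T$. ■

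**Theorem 15** *There is an absolute constant $c$ such that the following holds for all fixed $k,l\ge1$. Every deterministic word RAM algorithm deciding whether $w\in\mathrm{cl}(S)$, with the alphabet part of the input, has worst-case running time $\Omega(N^2/\log^cN)$ on instances with $\|S\|\le N$ and $|w|=O(\log N)$.*

**Proof** Let $\mathcal A$ be such an algorithm, and let $\kappa$ be a sufficiently large integer depending on $\mathcal A$. We define a program $M$ that receives in its registers the code of a program $E$ and an integer $\tau$, and runs with word length $\kappa\tau$.

Using Lemma 14 and Proposition 13, $M$ builds an instance $(S,w)$ such that $w\in\mathrm{cl}(S)$ if and only if $E$ accepts $(E,\tau)$ within $2^\tau$ steps with word length $\kappa\tau$. It then runs $\mathcal A$ on $(S,w)$, and accepts if and only if $\mathcal A$ rejects.

Take $E=M$, whose code fits in a register when $\tau$ is large. The cube program has size $O(\tau^{c_0})$ and dimension $2r=\tau+\log_2\tau+O(1)$. Hence $|w|=O(\tau)$ and, for some constant $C$,

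$$\|S\|\le C\,2^{\tau/2}\tau^{c_0+3}.$$

The instance is built in time $2^{\tau/2}\tau^{O(1)}$. Its size is below $2^\tau$ for large $\tau$, so words of $\kappa\tau$ bits suffice to run $\mathcal A$ with constant slowdown.

If $M$ halted on $(M,\tau)$ within $2^\tau$ steps, it would accept if and only if it did not accept. So $\mathcal A$ takes $\Omega(2^\tau)$ steps on $(S,w)$.

Given $N$, choose the largest $\tau$ with $C2^{\tau/2}\tau^{c_0+3}\le N$. Then $2^\tau=\Omega(N^2/\log^{2c_0+6}N)$. ■

**Corollary 16** *For any deterministic proper and safe learner, with any representation of hypotheses, learning followed by one deterministic membership test takes worst-case time $\Omega(N^2/\log^cN)$. For $k=l$, time $O(N^2)$ is achievable for test strings of length at most $N$.*

**Proof** Such a learner returns the closure. Apply Theorems 15 and 5. ■

**Remark 17** If $k=l$ is part of the input, Theorem 15 holds over $\{0,1\}$ with $k=O(\log N)$ and a larger $c$. Give each letter $\alpha$ four code words of the form $110\,b_10\,b_20\cdots b_n0$, all distinct and of a common length $\nu=O(\log N)$. Let $\varphi(\alpha)$ be their concatenation, and take $k=l=2\nu$. The factor $11$ occurs exactly at the beginnings of code words. So each of $u$ and $v$ contains a complete code word at a recognizable place. The proof of Lemma 7 applies with these two code words in place of the first letter of $u$ and the last letter of $v$. The sample and the test string grow by a factor $O(\log N)$.

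### 5.2. Context-free grammars

A learner can avoid Theorem 15 by waiting for more data. We now bound how much more it needs. The proof uses the cut-and-paste method for finite languages (Filmus, 2011; Mengel and Vinall-Smeeth, 2024).

**Theorem 18** *For all fixed $k,l\ge1$ and infinitely many $N$, there is a sample $S$ of size $N$, over an alphabet depending on $N$, such that every CFG generating $\mathrm{cl}(S)$ has size $\Omega(N^2/\log^7N)$.*

**Proof** Let $\Pi$ have dimension $2r$, the single rule $P_2(c)\leftarrow P_1(c)$ and no initial fact. Let $S=\varphi(S_\Pi)$, so that $2^r\le N=O(r^22^r)$.

The swaps using $F_0$ and $F_1$ in the proof of Lemma 11 show that $\mathrm{cl}(S)$ contains $w_c=\varphi(W_\rho(Q_1,c))$ for all $4^r$ cells $c$. By Lemmas 7 and 12, these are its only strings with this sequence of types. They have length $n=(k+l)(2r+8)$.

Say that a position *displays* a bit of $c=(i,j)$ if that bit is part of the index of its letter. The bit $j_p$ is displayed on an interval of $(k+l)(r+3)$ positions, which moves right by $k+l$ when $p$ increases by one. The bit $i_p$ is displayed at all other positions. So a set of at most $n/2$ positions contains every display of at most two bits.

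Let $G$ generate $\mathrm{cl}(S)$. Transform it into a grammar with $O(\|G\|)$ productions of the forms $A\to BC$, $A\to B$ and $A\to a$. In a parse tree of $w_c$, choose a deepest node whose yield is longer than $n/2$. It uses a production $A\to BC$. It divides the positions into three parts: the yield of $B$, the yield of $C$, and the rest. Each part has at most $n/2$ positions, so all but at most six bits are displayed in at least two parts.

Suppose that $w_c$ and $w_{c'}$ give the same production and the same three parts. Replacing any one part of $w_c$ by that of $w_{c'}$ gives a string of $\mathrm{cl}(S)$ with the same types, hence some $w_{c''}$. It follows that $c$ and $c'$ agree on every bit displayed in two parts.

At most $2^6$ cells therefore share a production and a division, and there are at most $n^3$ divisions. Thus $\|G\|=\Omega(4^r/r^3)=\Omega(N^2/\log^7N)$. ■

**Corollary 19** *Let a learner return CFGs in time $O(m^\gamma)$ on samples of size $m$. For the languages $\mathrm{cl}(S)$ of Theorem 18, each of its characteristic sets has size $\Omega\big((N^2/\log^7N)^{1/\gamma}\big)$. A learner returning the closure has a characteristic set of size $N$.*

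**Proof** On a characteristic set, the learner must write a grammar for $\mathrm{cl}(S)$. For a learner returning the closure, $S$ is characteristic. ■

The learner here need not be proper or safe. For $k=l$, Theorem 5 thus shows that $2$ is the least time exponent at which a learner returning CFGs avoids a polynomial excess of data.

### 5.3. Step grammars

With step grammars, being proper is costly even for a learner that may overgeneralize. Recall that $\mu=\min(k,l)$ and

$$\eta=\Big\lceil\frac{2k}{\mu+1}\Big\rceil+\Big\lceil\frac{2l}{\mu+1}\Big\rceil .$$

**Theorem 20** *Fix $k,l\ge1$. Every sample $S$ of size $N$ satisfies $\|\mathcal G^{k,l}(\mathrm{cl}(S))\|=O(N^\eta)$. Conversely, for every large $N$ there is a sample of size at most $N$, over an alphabet depending on $N$, such that every step grammar generating a $(k,l)$-LCS superset of it has size $\Omega(N^\eta)$.*

**Proof** The closure has $O(N)$ factors of length at most $\mu+1$. Hence it has $O(N^{\lceil m/(\mu+1)\rceil})$ factors of length at most $m$, for each fixed $m$. A production of the canonical grammar is determined by its form and by two factors, possibly empty, of lengths at most $2k$ and $2l$. For productions ending a derivation, these are obtained by cutting $y$ or $uyv$ in two. This proves the upper bound.

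For the lower bound, assume by symmetry that $l=\mu$. Consider strings made of five zones, of lengths $k,2k,l,2l,l$. In the second and fourth zones, mark every $(l+1)$-th position, starting with the first. There are $\eta$ marked positions, and each is followed by $l$ unmarked ones. Unmarked positions carry the letter $0$, and marked positions carry letters from $\{1,\dots,n\}$. Let $S$ consist of the $n$ strings whose marked letters are all equal, where $n=\lfloor N/(3k+4l)\rfloor$.

Take $u$ to be the first zone, and $v$ the $l$ letters following a marked position. A substitution then replaces everything up to that position by the corresponding prefix of any string of $S$. Treating the marked positions from right to left, we obtain all $n^\eta$ fillings in $\mathrm{cl}(S)$.

In a step grammar, the third production deriving such a string is $[u_2,v_2]\to u_3[u_3,v_3]v_3$, where $u_2u_3$ is the second zone and $v_3v_2$ is the fourth. Different fillings therefore require different productions. ■

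A proper learner returning step grammars thus needs time $\Omega(N^2)$ for $k=l=1$, time $\Omega(N^4)$ for $k=l\ge2$, and time $\Omega(N^{k+1})$ for $l=1$.

## 6. Conclusion and perspectives

Over unbounded alphabets and for fixed $k=l\ge1$, the least $(k,l)$-LCS generalization of a sample has deterministic time complexity $N^2$, up to polylogarithmic factors. This holds both for writing a grammar and for testing one string. The linear running time of the learner of Patey and Coste (2026) therefore depends on leaving some forced strings out. Any linear-time learner returning CFGs needs an almost quadratic excess of data on some targets. Local contexts differ in this respect from local strings, whose least generalization can be read directly from the sample.

Several questions remain. Our lower bounds hold for all $k,l\ge1$, but our quadratic algorithm needs $k=l$, and we do not know the exact time exponent when $k\ne l$. Theorem 15 relies on diagonalization and does not cover randomized algorithms, whereas the size bounds of Theorems 18 and 20 apply however the grammar is found. Finally, the cost of least generalization for the $(k,l)$-local substitutable languages studied by Coste and Nicolas (2018) is not settled by our construction, since their substitutions are not confined to the context that justifies them.
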